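# Downlink Massive Random Access with Nonuniform Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In downlink massive random access (DMRA), one broadcast carries individual messages to $k$ active users out of $n$. For uniform messages, Liao and Zhang gave deterministic codes with overhead below $1+\log_2 e$ bits. We show that bounded overhead is impossible for any other i.i.d. message law on a finite alphabet. For a fixed nonuniform law, as $k\to\infty$ with $k=o(n)$, the optimal overhead is $\frac12\log_2 k+O(1)$. This halves the leading term of the upper bound of Song, Attiah and Yu, and supplies a matching converse. For biased bits we determine the optimal codeword entropy up to $o(1)$, and hence the optimal expected length within $0.087+o(1)$ bits. For larger alphabets we bound the constant term on both sides, and show by example that the binary formula can fail.

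## I. Introduction

A base station has a message for each of $k$ active users, chosen at random from a population of $n$. It broadcasts one codeword, and each active user must recover its message without knowing who else is active. Liao and Zhang [1] observed that a code for this task is a covering array: the base station names a row that carries the right symbols in the active columns. For uniform messages, their greedy array has overhead below $1+\log_2e$ bits for all $n$ and $k$.

How far can this guarantee be extended? Uniformity is adopted in [1] as a simplification, but many messages, such as acknowledgments, are biased. For a nonuniform i.i.d. law, Song, Attiah and Yu [2] proved an overhead of at most $\log_2k+O(1)$. This leaves open whether the overhead must grow at all.

An example suggests that it must. Let each message be a bit equal to $1$ with probability $1/3$. A message tuple with $j$ ones ideally receives $k\log_2(3/2)+j$ bits. A row has only one codeword length, so it suits only a bounded range of $j$. However, the number of ones that the row shows in $k$ random columns fluctuates by about $\sqrt k$. The row is therefore useful for only about a $1/\sqrt k$ fraction of the active sets, which should cost $\frac12\log_2k$ bits.

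We prove that this is the optimal overhead, up to $O(1)$, for every fixed nonuniform law on a finite alphabet, when $k\to\infty$ and $k=o(n)$. For binary messages we also find the constant term of the optimal entropy. In the example, that entropy exceeds the payload by $\frac12\log_2k-1.12\ldots+o(1)$ bits.

Two ingredients determine the constant. In the construction, the distribution of a row is tilted toward the message tuples it is meant to serve. In the converse, we show that no binary array covers the patterns of a typical weight asymptotically faster than independent rows do.

Section II discusses earlier work, and Section III sets up the model. Section IV proves the main theorem, then treats algebraic codes and fair bits. Section V evaluates the constants, and Section VI concludes.

## II. Related Works

### A. Massive Access and Source Coding

The DMRA model is due to [2], building on the scheduling codes of [3]. For i.i.d. messages with law $P$, the overhead bound in [2, Cor. 1] is

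$$\min\Big\{\log_2(kH(P)+1)+2,\ \ \log_2\Big(k\log_2\frac{P_{\max}}{P_{\min}}+2\Big)+4\Big\}.$$

The extended version [4] of [1] removes the overhead by bundling messages into a field with at least $n$ elements. It also assumes uniform messages. We know of no earlier growing lower bound for i.i.d. messages.

Logarithmic redundancies are familiar in lossy source coding [5]. The closest analogue of our dichotomy is due to Fan [6]. Under an almost-sure distortion constraint, the coefficient of the logarithm of the blocklength is $1/2$ or $1$, according to whether the tilted information is constant. Our problem has only $k=o(n)$ constrained coordinates, and our analysis reaches the constant term.

### B. Covering Arrays

Minimizing the entropy of the row index is a minimum entropy set cover problem, for which the greedy algorithm is within $\log_2e$ bits of optimal [7]. That guarantee does not evaluate the optimum.

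Arrays that cover only some of the patterns are studied in [8], [9]. The number of column sets on which all patterns appear is studied in [10]. Our binary converse borrows from [10] the device of conditioning on all but a few columns. It also uses a step of dependent random choice [11].

## III. Problem Formulation

Let $P$ be a law with full support on $\mathcal Q=\{0,\ldots,q-1\}$. We write $\log$ for $\log_2$.

A **pattern** $(S,W)$ consists of a uniformly random $k$-subset $S$ of $\{1,\ldots,n\}$ and messages $W=(W_i)_{i\in S}$, i.i.d. with law $P$. A row $v\in\mathcal Q^n$ **covers** the pattern if $v_S=W$.

**Encoding:** The base station computes an index $Z=g(S,W)$ and represents it by a uniquely decodable binary code.

**Decoding:** Each active user $i$ computes a symbol from $Z$ and $i$, which must equal $W_i$. Listing the outputs of all $n$ decoders gives one row for each index. Thus every code is a covering array together with an assignment of each pattern to a row that covers it.

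The optimal entropy overhead is

$$\Delta=\min H(Z)-kH(P), \tag{1}$$

where the minimum is over all codes. Let $\bar\ell^*$ be the minimum expected codeword length. The redundancy of a Huffman code is at most $0.087$ plus the largest symbol probability [12], and no index has probability above $P_{\max}^k$. Hence

$$\Delta\le\bar\ell^*-kH(P)\le\Delta+0.087+P_{\max}^k. \tag{2}$$

## IV. Main Result

Suppose $P$ is nonuniform, and let $V>0$ be the variance of $\ln P(W_i)$. Let $\lambda$ be the largest positive number such that every $\ln(P(a)/P(b))$ lies in $\lambda\mathbb Z$. If there is no such number, put $\lambda=0$. For $\lambda>0$ define

$$\underline c(\lambda)=\log\frac{1-e^{-\lambda}}{\lambda}-\frac{\lambda\log e}{e^\lambda-1}, \tag{3}$$

$$\overline c(\lambda)=-\int_0^\infty e^{-t}\log\Big(\lambda\sum_{d\in\mathbb Z}e^{d\lambda}\exp(-te^{d\lambda})\Big)dt. \tag{4}$$

Put $\underline c(0)=-\log e$ and $\overline c(0)=-\gamma\log e$, where $\gamma$ is Euler's constant.

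**Theorem 1.** *Fix a nonuniform $P$, and let $k\to\infty$ with $k/n\to0$. Then*

$$\underline c(\lambda)-o(1)\le\Delta-\tfrac12\log(2\pi kV)\le\overline c(\lambda)+o(1). \tag{5}$$

*In particular, $\bar\ell^*=kH(P)+\frac12\log k+O(1)$. If $q=2$, the upper bound is exact:*

$$\Delta=\tfrac12\log(2\pi kV)+\overline c(\lambda)+o(1). \tag{6}$$

*Proof.* We measure entropies and the constants in nats. Write $H=H(P)$, $\sigma=\sqrt{kV}$ and $\kappa=\sigma\sqrt{2\pi}$.

If $\lambda>0$, set $\delta=\lambda$ and $\delta'=0$. If $\lambda=0$, fix $\delta>0$ and set $\delta'=\delta$; in this case we let $\delta\to0$ at the end.

For a nonincreasing probability density $f$ on $(0,\infty)$, define

$$\psi_f(t)=\delta\sum_{d\in\mathbb Z}e^{d\delta}f(te^{d\delta}),\qquad c_f=-\int f\ln\psi_f .$$

The upper and lower Riemann sums of $f$ on the grid $\{te^{d\delta}\}$ give

$$\frac{\delta}{e^\delta-1}\le t\,\psi_f(t)\le\frac{\delta}{1-e^{-\delta}}. \tag{7}$$

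When $\delta=\lambda$, the uniform density on $(0,1)$ has $c_f=\underline c(\lambda)$, by summing geometric series. The density $e^{-t}$ has $c_f=\overline c(\lambda)$, and we write $\psi$ for its $\psi_f$. As $\delta\to0$, (7) gives $c_f\to\int f(t)\ln t\,dt$. For these two densities the limits are $-1$ and $-\gamma$.

**Levels.** Let $\Sigma=-\ln P^k(W)$ and $s_j=-k\ln P(0)+j\delta$. The *level* of a pattern is the integer $J$ with $s_J\le\Sigma<s_J+\delta$. In both cases $0\le\Sigma-s_J\le\delta'$.

Put $\mu_j=\Pr\{J=j\}$ and $x_j=(s_j-kH)/\sigma$. Sums over levels omit those with $\mu_j=0$. The local limit theorem, in its lattice [13] and nonlattice [14] forms, states that

$$\mu_j=\frac{\delta}{\kappa}\big(e^{-x_j^2/2}+o(1)\big)\quad\text{uniformly in }j. \tag{8}$$

We also need the tail estimate

$$\lim_{A\to\infty}\limsup_{k\to\infty}\sum_{|x_j|>A}\mu_j\big(1+|\ln(\sigma\mu_j)|\big)=0. \tag{9}$$

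To see it, note that $\sigma\mu_j$ is bounded by (8), and that $\ln y\le y$ gives

$$-\ln(\sigma\mu_j)\le|x_j|+\frac{e^{-|x_j|}}{\sigma\mu_j}.$$

Since $\mathbb E[x_J^2]$ is bounded and the $x_j$ have spacing $\delta/\sigma$, the sum in (9) is $O(1/A)+O(e^{-A})$.

**Achievability.** Fix $A$, and split the levels into blocks of $\lceil k^{1/4}\rceil$ consecutive integers. Call a block *central* if its first level $j_0$ has $|x_{j_0}|\le A$. Set $\xi=x_{j_0}$ for a central block and $\xi=0$ for any other block.

Give each block its own infinite sequence of random rows. All entries are independent, with law proportional to $P(a)^{1-\xi/\sigma}$. The encoder outputs $Z=(B,M)$, where $B$ is the block containing $J$ and $M$ is the index of the first covering row of that block.

We have $\ln\sum_aP(a)^{1-\tau}=\tau H+\tau^2V/2+O(|\tau|^3)$. So a row covers a given pattern of its block with probability

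$$\exp\Big(-\Sigma+\xi\,\frac{\Sigma-kH}{\sigma}-\frac{\xi^2}2+o(1)\Big)=\exp\Big(-\Sigma+\frac{\xi^2}2+o(1)\Big). \tag{10}$$

Put $b_j=e^{-s_j+\xi^2/2}$, which tends to zero uniformly. Given a pattern of level $j$, the index $M$ is geometric with parameter (10). Therefore $Mb_j$ is stochastically at most $e^{\delta'+o(1)}T+o(1)$, where $T$ is exponential with mean one.

The weights

$$\hat p(B,m)=\sum_{j\in B}\mu_jb_je^{-mb_j},\qquad m\ge1, \tag{11}$$

sum to at most one. Hence $H(Z)\le\mathbb E[-\ln\hat p(B,M)]$ for every realization of the rows. We bound the average of the right side over the rows, level by level.

Fix an integer $D\ge0$, and let $\psi_D$ be the series $\psi$ restricted to $|d|\le D$. Suppose that $j-D,\ldots,j+D$ all lie in one central block $B$. Throughout that block, (8) gives $\mu_ib_i=(1+o(1))\delta e^{-s_i}/\kappa$. Thus

$$\hat p(B,M)\ge(1-o(1))\,\kappa^{-1}e^{-s_j}\,\psi_D(Mb_j).$$

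Since $-\ln\psi_D$ is increasing and Lipschitz,

$$\mathbb E[-\ln\hat p(B,M)\mid J=j]-s_j-\ln\kappa\le-\mathbb E\ln\psi_D(e^{\delta'}T)+o(1). \tag{12}$$

The remaining levels of central blocks have total probability $o(1)$, and they satisfy (12) with $D=0$.

For a level $j$ in a noncentral block, keep only the $j$th term of (11). The left side of (12) is then at most $-\ln(\kappa\mu_j)+e^{\delta'}$. By (9), the total contribution of these levels vanishes as $A\to\infty$.

Now use $\mathbb E s_J\le kH$, and let $k$, $D$ and $A$ tend to infinity in that order. Some realization of the rows is no worse than the average, and deleting its unused rows leaves a finite deterministic code. We obtain

$$\limsup\,(\Delta-\ln\kappa)\le-\mathbb E\ln\psi(e^{\delta'}T).$$

The right side equals $\overline c(\lambda)$ if $\lambda>0$. Otherwise it is at most $-\gamma+2\delta$ by (7). This proves the upper bound in (5).

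**Converse.** Call a message tuple *typical* if the frequency of each symbol $a$ is within $k^{-1/4}$ of $P(a)$. By Hoeffding's inequality [15], the event $\mathcal T$ that $W$ is typical fails with probability at most $2qe^{-2\sqrt k}$.

We have $H(Z)\ge\Pr\{\mathcal T\}H(Z\mid\mathcal T)$, and the bound to be proved is $O(k)$. We may therefore condition on $\mathcal T$ at a cost of $o(1)$. From now on $\mu_j$ and the law of $Z$ are conditional on $\mathcal T$. Statements (8) and (9) remain true, and $\mathbb E s_J\ge kH-\delta'-o(1)$.

Let $C_j(m)$ be the maximum, over all choices of $m$ rows, of the probability that one of them covers the pattern, given $\mathcal T$ and $J=j$. We claim that there is a positive sequence $\eta_k\to0$ such that, with

$$\beta_j=(1+\eta_k)\frac{\delta e^{-s_j}}{\kappa\mu_j},$$

the following hold for all $j$ and $m$:

$$C_j(m)\le m\beta_j, \tag{13}$$

$$C_j(m)\le1-e^{-m\beta_j}+\eta_k\qquad\text{if }q=2. \tag{14}$$

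We first deduce the theorem from these estimates, and prove them afterwards.

For (5), take $F_k(t)=\min\{t,1\}$ and let $f$ be the uniform density. For (6), take $F_k(t)=\min\{t,\,1-e^{-t}+\eta_k,\,1\}$ and $f(t)=e^{-t}$. In both cases $F_k$ is a distribution function with a density $f_k(t)\le e^{1-t}$. Moreover, $f_k=f$ on any given compact subset of $(0,\infty)$ once $k$ is large.

Let $T_k$ have distribution $F_k$, independently of $J$, and put $Y=T_k/\beta_J$. Given any code, number its indices so that their probabilities satisfy $p(1)\ge p(2)\ge\cdots$. Then

$$\Pr\{Z\le m\}\le\sum_j\mu_jF_k(m\beta_j)=\Pr\{\lceil Y\rceil\le m\}.$$

The function $-\ln p$ is nondecreasing, and $y\mapsto p(\lceil y\rceil)$ is a probability density. Hence

$$H(Z)\ge\mathbb E[-\ln p(\lceil Y\rceil)]\ge h(Y),$$

where $h$ denotes differential entropy.

The density of $Y$ at $t/\beta_j$ is $(1+\eta_k)\kappa^{-1}e^{-s_j}G_j(t)$, where

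$$G_j(t)=\delta\sum_de^{d\delta}f_k\Big(te^{d\delta}\frac{\mu_j}{\mu_{j-d}}\Big).$$

It follows that

$$h(Y)=\mathbb Es_J+\ln\kappa-\sum_j\mu_j\int f_k\ln G_j-o(1). \tag{15}$$

By (8), there is a constant $K$ with $\mu_i\le K/\sigma$ for all $i$. So $G_j(t)$ is dominated term by term by the series $e\,\psi(t\sigma\mu_j/K)$. By (7), this is $O(1/(t\sigma\mu_j))$. Together with (9), it shows that the levels with $|x_j|>A$ contribute to the sum in (15) at most an amount that vanishes as $A\to\infty$.

Next take any sequence of levels with $|x_j|\le A$. By (8), $\sigma\mu_j$ is bounded away from zero, and $\mu_j/\mu_{j-d}\to1$ for each fixed $d$. Dominated convergence gives $G_j(t)\to\psi_f(t)$ for almost every $t$. Also, $f_k\ln G_j\le e^{1-t}\ln^+(K_A/t)$ for a constant $K_A$, and this bound is integrable. Fatou's lemma yields

$$\limsup_{k\to\infty}\ \max_{|x_j|\le A}\int f_k\ln G_j\le-c_f .$$

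Letting $A\to\infty$ in (15) gives $\liminf(\Delta-\ln\kappa)\ge c_f-\delta'$. This proves the lower bounds in (5) and (6).

**Proof of (13).** For a row $v$, let $a_j(v)$ be the probability over $S$ that $v_S$ is typical and has level $j$. Before conditioning,

$$\Pr\{v_S=W,\ J=j,\ \mathcal T\}\le e^{-s_j}a_j(v).$$

By the union bound, it suffices to show that $a_j(v)\le(1+o(1))\delta/\kappa$, uniformly in $v$ and $j$.

Let $R$ be the empirical distribution of $v$. Call $v$ *regular* if $\|R-P\|_\infty\le2k^{-1/4}$. For an irregular row, Hoeffding's inequality for sampling without replacement [15] gives

$$a_j(v)\le e^{-2\sqrt k}. \tag{16}$$

For a regular row, let $\mathrm{Mult}_N$ be the multinomial law with $N$ trials and probabilities $R$. The probability that $v_S$ has count vector $\mathbf k$ is

$$\mathrm{Mult}_k(\mathbf k)\,\frac{\mathrm{Mult}_{n-k}(nR-\mathbf k)}{\mathrm{Mult}_n(nR)}.$$

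When all counts $N_a$ are large, Stirling's formula gives

$$\mathrm{Mult}_N(\mathbf N)=(1+o(1))\Big(\frac{2\pi N}{\prod_a2\pi N_a}\Big)^{1/2}e^{-ND(\mathbf N/N\,\|\,R)}.$$

Since $k=o(n)$, the ratio above is at most $1+o(1)$. Thus $a_j(v)\le(1+o(1))R^k\{J=j\}$.

Let $\chi_R(u)=\sum_aR(a)e^{-\mathrm iu\ln P(a)}$. For every $\varepsilon>0$ there is a compact interval $I$ around zero, independent of $R$, $k$ and $j$, such that

$$R^k\{J=j\}\le\frac{\delta+\varepsilon}{2\pi}\int_I|\chi_R(u)|^kdu.$$

If $\lambda>0$, this is Fourier inversion with $I=[-\pi/\lambda,\pi/\lambda]$. If $\lambda=0$, apply Fourier inversion to a continuous majorant of $\mathbf 1_{[0,\delta]}$ that has integral at most $\delta+\varepsilon$ and a compactly supported Fourier transform. Selberg's majorant has these properties [16].

In both cases, $1-|\chi_P(u)|^2$ is positive on $I\setminus\{0\}$ and asymptotic to $Vu^2$ at zero. Furthermore,

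$$1-|\chi_R(u)|^2=\sum_{a,b}R(a)R(b)\Big(1-\cos\Big(u\ln\frac{P(a)}{P(b)}\Big)\Big)\ge(1-o(1))\big(1-|\chi_P(u)|^2\big).$$

Laplace's method now bounds the integral by $(1+o(1))\sqrt{2\pi}/\sigma$. Since $\varepsilon$ is arbitrary, (13) follows.

**Proof of (14).** Write $\theta=P(1)$ and $\bar\theta=1-\theta$. Given its level, the pattern is uniform among those with a prescribed typical number of ones. Let $X$ count the rows that cover such a pattern, in any fixed array of regular rows. We show that, uniformly over the array and the typical weight,

$$\Pr\{X=0\}\ge e^{-\mathbb EX}-o(1). \tag{17}$$

This implies (14). Indeed, $\mathbb EX\le m\beta_j$ by (13) for single rows. If $m\beta_j\le k$, the irregular rows add only $o(1)$ to the coverage, by (16). If $m\beta_j>k$, then (14) is trivial once $\eta_k\ge e^{-k}$.

To prove (17), we may pass to a subsequence on which $\mathbb EX\to t<\infty$. Fix positive integers $r_0,r_1$ and $\varepsilon\in(0,1)$. Generate the pattern by drawing its positions one at a time, in such a way that the last draws carry $r_0$ zeros followed by $r_1$ ones.

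Just before these last draws, let $L_0$ be the set of rows consistent with the pattern so far, and let $\Omega$ be the set of unused positions. Since $k=o(n)$, every row has a fraction $\theta+o(1)$ of ones on $\Omega$. Hence

$$\bar\theta^{r_0}\,\mathbb E|L_0|\to t\theta^{-r_1}.$$

Replace the last draws by independent uniform draws from $\Omega$. This changes probabilities by $o(1)$. Let $L\subseteq L_0$ be the rows that survive the $r_0$ zeros, so that $\mathbb E|L|\to t\theta^{-r_1}$.

For $U\subseteq L_0$, let $\rho(U)$ be the fraction of positions in $\Omega$ at which every row of $U$ is zero. Call $U$ *deficient* if $\rho(U)<(1-\varepsilon)\bar\theta^{|U|}$. Given $L_0$ and $\Omega$, the set $U$ lies in $L$ with probability $\rho(U)^{r_0}$. So the conditional probability that $L$ has a deficient subset is at most

$$(1-\varepsilon)^{r_0}\sum_{U\subseteq L_0}\bar\theta^{r_0|U|}\le\exp\big(-\varepsilon r_0+\bar\theta^{r_0}|L_0|\big).$$

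Apply Markov's inequality to $\bar\theta^{r_0}|L_0|$ at the threshold $\varepsilon r_0/2$. The unconditional probability of a deficient subset is then at most $\zeta+o(1)$, where

$$\zeta=e^{-\varepsilon r_0/2}+\frac{2t\theta^{-r_1}}{\varepsilon r_0}.$$

Suppose now that $L$ has no deficient subset. Take $L'\subseteq L$, and let $L''$ consist of its rows that have a one at a fresh position $i$. The alphabet is binary, so a row is lost exactly when it has a zero there. For $z\in[0,1]$, with $0^0=1$,

$$\begin{aligned}
\mathbb E\,z^{|L''|}&=\mathbb E\prod_{v\in L'}\big(z+(1-z)\mathbf 1\{v_i=0\}\big)\\
&=\sum_{U\subseteq L'}z^{|L'|-|U|}(1-z)^{|U|}\rho(U)\\
&\ge(1-\varepsilon)\big(1-\theta(1-z)\big)^{|L'|}.
\end{aligned}$$

Apply this inequality to the last $r_1$ draws in reverse order, starting from $z=0$. The conditional probability that no row survives is at least $(1-\varepsilon)^{r_1}(1-\theta^{r_1})^{|L|}$. By Jensen's inequality,

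$$\liminf\Pr\{X=0\}\ge(1-\varepsilon)^{r_1}(1-\theta^{r_1})^{t\theta^{-r_1}}-\zeta .$$

Let $r_0\to\infty$, then $\varepsilon\to0$, and then $r_1\to\infty$. The right side tends to $e^{-t}$, which proves (17). ∎

#### 1) Algebraic versus Independent Rows

Formula (6) does not hold for all alphabets. For a prime power $Q$, let $P_Q$ have $Q-1$ symbols of probability $1/Q$ and $Q$ symbols of probability $1/Q^2$. Here $\lambda=\ln Q$.

**Proposition 2.** *For every $\varepsilon>0$ and every sufficiently large prime power $Q$, the law $P_Q$ satisfies, as $k\to\infty$,*

$$\Delta\le\tfrac12\log(2\pi kV)+\overline c(\lambda)-\tfrac12\log e+\varepsilon+o(1).$$

*Proof.* We use random linear equations, as in retrieval data structures [17]. Represent a message over $\mathbb F_Q$ either by one nonzero digit or by a zero followed by any digit. The total number $L$ of digits has $\mathbb EL\log Q=kH(P)$ and variance $kV/\lambda^2$.

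For each value of $L$ and each trial number, give every user two independent uniform vectors in $\mathbb F_Q^L$. Given $y\in\mathbb F_Q^L$, a user reads its first digit as the inner product of $y$ with its first vector. If that digit is zero, it reads a second digit using the second vector.

A pattern thus imposes $L$ linear equations on $y$. Their matrix is singular with probability at most $\sum_{i\ge1}Q^{-i}=1/(Q-1)$. The encoder sends $L$, the first nonsingular trial $N$, and the solution $y$.

Some fixed choice of the vectors has $\mathbb EN\le(Q-1)/(Q-2)$. So $H(N)\to0$ as $Q\to\infty$, uniformly in $n$ and $k$. The Gaussian bound on the entropy of an integer variable gives

$$\Delta\le H(L)+H(N)\le\tfrac12\log(2\pi ekV)-\log\lambda+H(N)+o(1).$$

On the other hand, $\sum_dQ^d\exp(-tQ^d)$ tends to $e^{-t}$ as $Q\to\infty$, and it is at most $2/t$ by (7). Fatou's lemma applied to (4) gives $\liminf_{Q\to\infty}(\overline c(\lambda)+\log\lambda)\ge\log e$, and the claim follows. ∎

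#### 2) Fair Bits

The proof of (17) also works for $\theta=1/2$. As a by-product, it gives the limiting value to which the constant $1+\log e\approx2.44$ of [1] can be lowered for binary messages.

**Corollary 3.** *For fair bits, as $k\to\infty$ with $k/n\to0$, we have $\bar\ell^*=k+4/e+o(1)$.*

*Proof.* Average (17) over the weight, use Jensen's inequality, and discard irregular rows by (16). This shows that any $t2^k$ rows, with $t$ bounded, leave a fraction at least $e^{-t}-o(1)$ of the patterns uncovered.

Let $t_i2^k$ be the number of codewords of length at most $k+i$, and put $y_i=2^{1-i}/e$. Kraft's inequality gives $t_i\le2^i$ and $\sum_iy_it_i\le4/e$. Sum the tail probabilities of the length, using the union bound for $i<-D$:

$$\bar\ell^*-k\ge\sum_{i=-D}^{-1}(e^{-t_i}-1)+\sum_{i=0}^{D}e^{-t_i}-2^{-D}-o(1).$$

For $i<0$ we have $y_i>1$, so $e^{-t_i}-1\ge-y_it_i$. For $i\ge0$, convexity gives $e^{-t_i}\ge y_i(1-\ln y_i)-y_it_i$. Since $\sum_{i\ge0}y_i(1-\ln y_i)=8/e$, letting $D\to\infty$ gives the lower bound $4/e$.

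For the upper bound, index the greedy array of [1] by a code of Golomb type [18]. Use no words shorter than $k$, and $\lfloor2^k\ln(1/y_i)\rfloor$ words of length at most $k+i$ for each $i\ge0$. Kraft's inequality holds because $\sum_{i\ge0}2^{-i}\ln(1/y_i)=2$. By [1], the first $m$ rows leave a fraction at most $(1-2^{-k})^m$ uncovered. The overhead is therefore at most $e^{2^{-k}}\sum_{i\ge0}y_i=4/e+o(1)$. ∎

## V. Numerical Evaluation

For binary messages, $\lambda=|\ln(\bar\theta/\theta)|$ and $V=\theta\bar\theta\lambda^2$. The function $e^u\psi(e^u)$ is the density of $\ln T$ modulo $\lambda$ relative to the uniform law. Hence $\overline c(\lambda)$ equals $-\gamma\log e$ minus the relative entropy between these two laws.

The Fourier coefficients of this density are $\Gamma(1+2\pi\mathrm im/\lambda)$. Bounding relative entropy by $\chi^2$-divergence and using Parseval's identity gives

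$$0\le-\gamma\log e-\overline c(\lambda)\le2\log e\sum_{m\ge1}\frac{2\pi^2m/\lambda}{\sinh(2\pi^2m/\lambda)}.$$

The right side is below $0.007$ for $0.1\le\theta<1/2$. Table I lists the resulting expansions. They are asymptotic values and not finite-$k$ estimates. By (2), the optimal expected length adds at most $0.087+o(1)$ bits to the middle column.

**Table I.** Overhead in bits for biased binary messages, with rounded constants and $o(1)$ terms omitted.

| $\theta$ | Optimal entropy overhead $\Delta$ | Expected-length bound of [2] |
|---|---|---|
| $0.4$ | $\frac12\log k-1.84$ | $\log k+1.96$ |
| $1/3$ | $\frac12\log k-1.12$ | $\log k+1.88$ |
| $0.2$ | $\frac12\log k-0.36$ | $\log k+1.53$ |
| $0.1$ | $\frac12\log k-0.11$ | $\log k+0.91$ |

## VI. Conclusion

Among fixed i.i.d. laws on a finite alphabet, the bounded overhead of [1] is specific to uniform messages. When $k\to\infty$ and $k=o(n)$, every other law has optimal overhead $\frac12\log k+O(1)$. For biased bits, independent tilted rows attain the optimal entropy up to $o(1)$.

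The constant term remains undetermined for $q\ge3$. When $\lambda=0$, our bounds differ by $(1-\gamma)\log e\approx0.61$ bits. Proposition 2 shows that linear codes beat the upper bound for some laws with $\lambda>0$. We do not know whether any code does so for a law with $\lambda=0$.
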